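# Genuine Two-Sided Bounds and Their Duality Gap for Optimal Stopping under Drift and Jump Intensity Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider optimal stopping at finitely many dates in a continuous-time Brownian–Poisson model. Rewards are square-integrable, and ambiguity is described by a time-consistent convex penalty with compact domain. From an arbitrary approximate solution we construct a biased low and a biased high estimator of the value, without nested simulation. If the approximation has $L^2$-error $\varepsilon$ and one parameter is suitably tuned, their expected gap is $O(\varepsilon^{-\eta}\Psi(\varepsilon))$ for every $\eta>0$. Here $\Psi$ is an explicit modulus of the problem, of order between $\varepsilon^2$ and $\varepsilon$. For strongly convex penalties and a margin condition with exponent $\alpha$, it is $O(\varepsilon^{(2+2\alpha)/(2+\alpha)})$. Conversely, on the $L^2$-neighborhood of any non-degenerate problem, every estimator based on independent whole paths has worst-case error at least of order $\varepsilon^{\eta}\Psi(\varepsilon)$, however many paths it uses. With least squares regression as a first step, we obtain finite-sample bounds and a condition for simultaneous convergence in the time grid, the basis and the sample size.

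**Keywords:** Optimal stopping; Ambiguity; Convex risk measures; Duality gap; BSDEs; Monte Carlo simulation; Minimax lower bounds.

## 1 Introduction

Decisions about when to invest, to enter a market or to exercise an option are often taken without a reliable probabilistic model. An ambiguity averse decision-maker then values each stopping rule by its least favorable penalized expectation. The theory of this max-min problem is well developed; see Riedel [21], Bayraktar, Karatzas and Yao [5], and Krätschmer and Schoenmakers [18]. Its value can rarely be computed exactly. One therefore looks for *genuine* bounds, that is, estimators whose bias has a known sign at every sample size. Without ambiguity, they come from the duality of Rogers [22] and Haugh and Kogan [16], implemented with nested simulation by Andersen and Broadie [1] and without it by Belomestny, Bender and Schoenmakers [7].

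For ambiguous drift and jump intensity, Krätschmer, Ladkau, Laeven, Schoenmakers and Stadje [17, Theorem 16] construct a genuine upper bound. They prove that it converges when the sample size, the basis and the time grid are refined one after another. Their theorem gives no rate, and running rewards require an inner simulation. They leave open both the construction of a biased low estimator and the trade-off between the three limits.

Two lines of work come closest to these questions. Bender, Schweizer and Zhuo [9] obtain two-sided bounds for time-discretized reflected backward stochastic differential equations (BSDEs). Their tightness estimates concern drivers that do not depend on the martingale integrand, which excludes drift ambiguity. Laeven, Schoenmakers, Schweizer and Stadje [19] obtain two-sided bounds in continuous time for multiple stopping under a sublinear evaluation, where the supremum is taken over both stopping times and models. Their genuine upper bound rests on an $L^2$-Lipschitz estimate. Transferred to the present problem, that device subtracts a multiple of the norm of a residual, and so gives a gap of *first order* in that norm. For residual-based error estimates see also Bender and Steiner [10] and Feng and Garry [13], and for pathwise dual bounds in diffusion control see Laurière and Yang [20].

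Our first main result, Theorem 7, holds under the assumptions of [17]. It gives genuine bounds on both sides of the continuous-time value, removes the inner simulation, and replaces the iterated limit by a finite-sample estimate. Its main feature is that the gap can be of higher order than the input error $\varepsilon$. With one parameter suitably tuned, the gap is:

- always $O(\varepsilon)$;
- $o(\varepsilon)$, if there are no exercise ties and the worst-case drift and intensity are unique;
- $O(\varepsilon^{(2+2\alpha)/(2+\alpha)-\eta})$, for strongly convex penalties under a margin condition with exponent $\alpha$;
- $O(\varepsilon^{2-\eta})$ in the last case, if $\alpha\ge1$ and the errors are measured in $L^p$ for large $p$.

The lower bound linearizes the driver at the approximate solution. It pays for this by the *square* of the residual and an explicit term that vanishes where the driver is smooth enough.

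Our second main result, Theorem 10, shows that the general $L^2$-rate is optimal up to $\varepsilon^{\eta}$ among methods that use independent whole paths. This holds around each individual non-degenerate problem.

Several ingredients are borrowed. The nonlinear Doob decomposition and the forward simulation of an approximate worst-case model come from [17, 18]. The energy estimate is standard; see El Karoui, Peng and Quenez [12]. Margin conditions come from classification (Audibert and Tsybakov [2]) and were applied to stopping rules by Belomestny [6]. Our regression step is a variant of the schemes of Bender and Denk [8] and Gobet and Turkedjiev [14]. Theorem 10 follows the local minimax viewpoint of Balakrishnan, Kennedy and Wasserman [4], and uses the classical device of random signs on small cells; see Birgé and Massart [11].

Section 2 states the problem, and Section 3 develops the duality. Sections 4 and 5 give the algorithm and the first main result. Section 6 contains the optimality theorem, Section 7 gives examples, and Section 8 concludes. Proofs are collected in the Appendix.

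## 2 Problem Description

### 2.1 Setting, Rewards and Preferences

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $N^1,\dots,N^k$, $k\geq 0$, be Poisson processes with intensities $\lambda_P^i>0$ and compensated versions $\tilde N^i$. These processes are independent under $P$, and $(\mathcal F_t)_{t\le T}$ is their augmented filtration. Put

$$B:=\Big(W,\ \tilde N^1/\sqrt{\lambda_P^1},\ \dots,\ \tilde N^k/\sqrt{\lambda_P^k}\Big).$$

Let $\mathcal H^2$ be the space of predictable $\mathbb R^{d+k}$-valued processes with $\|z\|^2:=E\int_0^T|z_t|^2dt<\infty$. For random variables, $\|\cdot\|_p$ is the $L^p(P)$-norm and $\|\cdot\|:=\|\cdot\|_2$.

Fix a compact set $\mathcal C\subset\mathbb R^d\times\prod_i(-\sqrt{\lambda_P^i},\infty)$ containing $0$, and $K>0$ with $|q|\le K$ on $\mathcal C$. A *model* is a predictable $\mathcal C$-valued process $q$. Its density solves $dD^q_t=D^q_{t-}q_t\,dB_t$ with $D_0^q=1$, and $E_q\xi:=E[D_T^q\xi]$. Under this model, $W$ has drift $(q^1,\dots,q^d)$ and $N^i$ has intensity $\lambda_P^i+\sqrt{\lambda_P^i}\,q^{d+i}$.

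The exercise dates are $0=t_0<\dots<t_L=T$. Exercise at $t_j$ yields $H_j\in L^2(\mathcal F_{T_j})$, where $T_j\in\{t_j,\dots,t_L\}$ is a given *settlement date*. This includes the rewards of [17],

$$H_j=\Pi(t_j,X_{t_j})+\sum_{i>j}h(t_i,X_{t_i}),\tag{2.1}$$

with $X$ a Markov process. There we take $T_j=t_j$ if $h\equiv0$, and $T_j=T$ otherwise. A stopping time is an index $\tau\in\{0,\dots,L\}$ with $\{\tau=j\}\in\mathcal F_{t_j}$. We wish to compute

$$V_0^*=V_0^*(H):=\sup_\tau U_0(H_\tau),\qquad U_0(\xi):=\inf_qE_q\Big[\xi+\int_0^Tr(t,q_t)\,dt\Big].\tag{2.2}$$

### 2.2 Assumptions

Throughout, we impose the conditions of [17], written in the coordinates above.

**(G1)** The function $r:[0,T]\times\mathbb R^{d+k}\to[0,\infty]$ is Borel, is convex and lower semi-continuous in $q$, and satisfies $r(t,0)=0$.

**(G2)** Independent copies of $(B,H_0,\dots,H_L)$ can be simulated.

**(G3)** We have $r(t,q)=\infty$ for $q\notin\mathcal C$.

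Unless stated otherwise, $c$ denotes a constant that depends only on $T,L,d,k,\lambda_P,\mathcal C$ and $K$, and may change between occurrences. A subscript, as in $c_p$ or $c_\eta$, indicates an additional dependence.

## 3 Duality Theory

### 3.1 Backward Equations

Define the driver

$$g(t,z):=\min_q\{z\cdot q+r(t,q)\},$$

and fix a Borel minimizer $q^*(t,z)$ with $q^*(t,0)=0$. The function $g(t,\cdot)$ is concave and $K$-Lipschitz, and $g(t,0)=0$. For $z\in\mathcal H^2$, let $q[z]$ be the model $t\mapsto q^*(t,z_t)$, and put

$$M_{s,t}(z):=\int_s^tz_u\,dB_u-\int_s^tg(u,z_u)\,du,\qquad M(z):=M_{0,T}(z).$$

By the existence and uniqueness theorem of Tang and Li [23], every $\xi\in L^2(\mathcal F_t)$ has a unique representation

$$\xi=y+M_{s,t}(Z),\tag{3.1}$$

with $y\in L^2(\mathcal F_s)$ and $Z$ predictable and square-integrable on $(s,t]$.

Define the stopping value $S_j$ and the integrand $Z^j$ by $H_j=S_j+M_{t_j,T_j}(Z^j)$, with $Z^j=0$ outside $(t_j,T_j]$. Starting from $V_L:=S_L$, define continuation values $C_j$ and an integrand $Z$ by

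$$V_{j+1}=C_j+M_{t_j,t_{j+1}}(Z),\qquad V_j:=\max(S_j,C_j).$$

The *margins* are $m_j:=S_j-C_j$ for $j<L$, and $m_L:=0$. Put

$$\tau^*:=\min\{j:m_j\ge0\},\qquad G_j:=m_j^-+\sum_{i<j}m_i^+,\qquad Z^{(j)}:=Z1_{(0,t_j]}+Z^j.\tag{3.2}$$

Then $G_j\ge0$ and $G_{\tau^*}=0$. For every stopping time $\tau$, the process $Z^{(\tau)}$ is predictable. We write $Z^*:=Z^{(\tau^*)}$. The next lemma collects standard facts.

**Lemma 1** *(a) For $z\in\mathcal H^2$ and $\xi\in L^2(\mathcal F_T)$,*

$$\inf_qE_q\xi\le U_0(M(z)+\xi)\le E_{q[z]}\xi.$$

*(b) We have $V_0=V_0^*=U_0(H_{\tau^*})$ and*

$$H_j=V_0^*+M(Z^{(j)})-G_j,\qquad j=0,\dots,L.\tag{3.3}$$

### 3.2 Upper and Lower Representations

An *input* consists of a number $\hat v_0$, variables $\hat m_j\in L^2(\mathcal F_{t_j})$ with $\hat m_L=0$, and processes $\hat z,\hat z^0,\dots,\hat z^L\in\mathcal H^2$ with $\hat z^j=0$ outside $(t_j,T_j]$. Its *error* is

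$$\Big(|\hat v_0-V_0^*|^2+\sum_j\|\hat m_j-m_j\|^2+\|\hat z-Z\|^2+\sum_j\|\hat z^j-Z^j\|^2\Big)^{1/2}.\tag{3.4}$$

Define $\hat\tau$, $\hat G_j$ and $\hat z^{(j)}$ from the input as in (3.2). The *residuals* measure the failure of (3.3):

$$R_j:=H_j-\hat v_0-M(\hat z^{(j)})+\hat G_j,\qquad\bar R:=\max_j|R_j|.\tag{3.5}$$

Let $D^j$ be the terminal density of $q[\hat z^{(j)}]$. Put $\bar z:=\hat z^{(\hat\tau)}$, and let $(D_t)$ be the density process of $q[\bar z]$, so that $D_T=D^{\hat\tau}$.

The error made in linearizing $g$ at $z$ is

$$e(t,z;w):=g(t,z)+q^*(t,z)\cdot w-g(t,z+w)\in[0,2K|w|].$$

Put $\rho(t,z,q):=z\cdot q+r(t,q)-g(t,z)\ge0$. Then $e(t,z;w)=\sup_q\{(q^*(t,z)-q)\cdot w-\rho(t,z,q)\}$. Hence, for $\delta>0$,

$$b(t,z;\delta):=\sup_w\Big\{e(t,z;w)-\frac{|w|^2}{\delta}\Big\}=\max_{q\in\mathcal C}\Big\{\frac\delta4|q-q^*(t,z)|^2-\rho(t,z,q)\Big\}.\tag{3.6}$$

This function depends on the penalty only, and is often explicit (Section 7). It is convex and non-decreasing in $\delta$, and

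$$0\le b(t,z;\delta)\le K^2\delta,\qquad\Lambda\,b(t,z;\delta)\le b(t,z;\Lambda\delta)\quad\text{for }\Lambda\ge1.\tag{3.7}$$

With $\kappa:=(1+K\sqrt T)\exp(K\sqrt T+K^2T)$, define

$$\theta^{\rm upp}:=\hat v_0+\max_jD^j(R_j-\hat G_j),\tag{3.8}$$

$$\theta^{\rm low}_\delta:=\hat v_0+D_TR_{\hat\tau}-\frac\kappa\delta R_{\hat\tau}^2-\int_0^{T_{\hat\tau}}D_t\,b(t,\bar z_t;\delta D_t)\,dt.\tag{3.9}$$

Both variables are integrable functions of a single path.

**Proposition 2** *For every input and every $\delta>0$, we have $\theta^{\rm low}_\delta\le\theta^{\rm upp}$ and*

$$E\theta_\delta^{\rm low}\le U_0(H_{\hat\tau})\le V_0^*\le E\theta^{\rm upp}.$$

*For the exact input, $\theta^{\rm upp}=V_0^*$ almost surely, and $\theta^{\rm low}_\delta\to V_0^*$ almost surely and in $L^1$ as $\delta\downarrow0$.*

### 3.3 The Duality Gap

The gap depends on how often the solution comes close to a kink of $g$ or to an exercise tie. We measure this by

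$$\Gamma(\delta):=E\Big[\int_0^{T_{\tau^*}}b(t,Z_t^*;\delta)\,dt+\sum_{j\le\tau^*,\ j<L}(\delta-|m_j|)^+\Big].\tag{3.10}$$

The function $\Gamma$ is convex, continuous and non-decreasing, with $0\le\Gamma(\delta)\le(K^2T+L)\delta$. Let $\hat\Gamma$ be the same expression with $(\hat\tau,\bar z,\hat m)$ in place of $(\tau^*,Z^*,m)$.

**Proposition 3** *For every input and all $\delta>0$, $\Lambda\ge1$ and $p\ge1$,*

$$E[\theta^{\rm upp}-\theta_\delta^{\rm low}]\le(1+\kappa)\frac{\|\bar R\|^2}{\delta}+\hat\Gamma(\Lambda\delta)+c_p\,\delta\Lambda^{-p}.$$

**Lemma 4** *If the input has error $\varepsilon$, then $\|\bar R\|\le c\varepsilon$ and $\hat\Gamma(\delta)\le c\big(\Gamma(2\delta)+\varepsilon^2/\delta\big)$ for all $\delta>0$.*

These estimates lead to the *modulus* of the problem,

$$\Psi(\varepsilon):=\min_{0<\delta\le1}\Big\{\frac{\varepsilon^2}\delta+\Gamma(\delta)\Big\},\qquad0<\varepsilon\le1.\tag{3.11}$$

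We write $\delta_\varepsilon$ for a minimizer. Note that $\varepsilon^2\le\Psi(\varepsilon)\le c\varepsilon$.

## 4 The Algorithm: General Outline

The method has two steps.

**Step (1.)** Compute an input by backward least squares regression: first (1.a.) the stopping values, then (1.b.) the continuation values.

**Step (2.)** Average (3.8) and (3.9) over new, independent paths.

By Proposition 2, the signs of the two biases do not depend on the quality of Step (1.). Any other solver may therefore take its place.

## 5 Algorithm: Step-Wise Description

### 5.1 Step (1.): Backward Regression

Let $\pi$ be a time grid with $n$ steps and mesh $|\pi|\le1$ that contains the exercise dates. For each grid point $u$, choose a linear space $\mathcal V_u\subset L^2(\mathcal F_u)$ spanned by $J$ basis functions. Let $\mathrm{LS}_u(\Xi)$ be the least squares fit of $\Xi$ in $\mathcal V_u$, computed from a fresh sample of $N_0\ge2$ paths. Let $[\,\cdot\,]_a$ denote clipping to $[-a,a]$. Both operations act coordinatewise on vectors.

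The basic routine takes grid points $s<t$ and an $\mathcal F_t$-measurable $\hat\xi$ with $|\hat\xi|\le a$. Going backward over the steps $(u,u']\subset(s,t]$, it sets

$$\hat z:=\Big[\mathrm{LS}_u\Big(\Big(\hat\xi+\int_{u'}^tg(v,\hat z_v)\,dv\Big)\frac{B_{u'}-B_u}{u'-u}\Big)\Big]_a\quad\text{on }(u,u'],\tag{5.1}$$

and finally

$$\hat y:=\Big[\mathrm{LS}_s\Big(\hat\xi+\int_s^tg(v,\hat z_v)\,dv\Big)\Big]_a.\tag{5.2}$$

**Step (1.a.)** If $T_j>t_j$, apply the routine to $[H_j]_a$ on $(t_j,T_j]$, and call the output $(\hat s_j,\hat z^j)$. Otherwise put $\hat s_j:=[H_j]_a$ and $\hat z^j:=0$.

**Step (1.b.)** Put $\hat v_L:=\hat s_L$. For $j=L-1,\dots,0$, apply the routine to $\hat v_{j+1}$ on $(t_j,t_{j+1}]$, and call the output $(\hat c_j,\hat z)$. Put $\hat v_j:=\max(\hat s_j,\hat c_j)$ and $\hat m_j:=\hat s_j-\hat c_j$.

The squared approximation error $\mathfrak a^2$ is the sum of the following terms:

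- $\|x-[x]_a\|^2$, for $x$ ranging over the $H_j$, $S_j$, $C_j$, $Z^j$ and $Z$;
- the squared distances to $\mathcal V_{t_j}$ of each $C_j$, and of each $S_j$ with $T_j>t_j$;
- the squared distances of $Z$ and of each $Z^j$ to the step processes whose coordinates on $(u,u']$ lie in $\mathcal V_u$.

**Proposition 5** *There is $\pi_0>0$, with the same dependence as $c$, such that for $|\pi|\le\pi_0$ the mean square of the error (3.4) is at most*

$$c\Big(\mathfrak a^2+\frac{a^2nJ\log N_0}{N_0}\Big).\tag{5.3}$$

**Remark 6** In every problem, $\mathfrak a$ can be made arbitrarily small, because step processes are dense in $\mathcal H^2$. Suppose that the rewards have the form (2.1) and that, for $v\ge u$, $X_v$ is a function of $X_u$ and the increments of $B$ on $[u,v]$. Then basis functions of $X_u$ alone suffice, as in [17]. Indeed, after time $u$ the equations (3.1) can be solved in the filtration generated by $X_u$ and these increments, up to an additive $\mathcal F_u$-measurable term. By uniqueness and independence, the conditional averages of $Z$ and $Z^j$ over $(u,u']$ given $\mathcal F_u$ are functions of $X_u$. Likewise, $S_j$ and $C_j$ are functions of $X_{t_j}$.

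### 5.2 Step (2.): Forward Simulation

Fix $\delta>0$. Let $V^{\rm upp}$ and $V^{\rm low}_\delta$ be the averages of (3.8) and (3.9) over $N_1$ new paths.

The time integral in (3.9) may be replaced by $T$ times its integrand, extended by zero, at an independent uniform time in $[0,T]$. The estimates use only the sign and the expectation of this term. If $r$ does not depend on $t$, then $B$ is needed only on the grid and at this one extra time.

### 5.3 Summary and First Main Result

**Theorem 7** *Assume (G1)–(G3), and let the rewards be square-integrable. Let the input be independent of the paths of Step (2.), with root mean square error at most $\varepsilon\in(0,1]$. Put $\Delta(\delta):=E[V^{\rm upp}-V_\delta^{\rm low}]$. The following hold for all $N_1\ge1$, $\delta>0$ and $\eta\in(0,\frac12)$.*

*(i) We have $V_\delta^{\rm low}\le V^{\rm upp}$ and, conditionally on the input,*

$$EV_\delta^{\rm low}\le U_0(H_{\hat\tau})\le V_0^*\le EV^{\rm upp}.$$

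*(ii) For all $\Lambda\ge1$ and $p\ge1$,*

$$\Delta(\delta)\le c\Big(\frac{\varepsilon^2}\delta+\Gamma(2\Lambda\delta)\Big)+c_p\,\delta\Lambda^{-p}.\tag{5.4}$$

*In particular,*

$$\Delta(\varepsilon)\le c\varepsilon\qquad\text{and}\qquad\Delta\big(\tfrac12\varepsilon^\eta\delta_\varepsilon\big)\le c_\eta\,\varepsilon^{-\eta}\Psi(\varepsilon).$$

*(iii) For $V=V^{\rm upp}$ and for $V=V_\delta^{\rm low}$,*

$$E|V-V_0^*|\le2\Delta(\delta)+c_\eta\,\varepsilon N_1^{-1/2+\eta}.$$

*(iv) For the input of Step (1.) with $|\pi|\le\pi_0$, one may take $\varepsilon^2$ equal to (5.3) whenever this is at most one. With $\delta=\varepsilon$, both estimators converge to $V_0^*$ in $L^1$ along every sequence of parameters for which (5.3) tends to zero.*

Neither $\hat\tau$ nor $V^{\rm upp}$ depends on $\delta$. Hence the expected loss of the exercise rule and the bias of the upper bound are at most $\inf_\delta\Delta(\delta)$, without any tuning.

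**Corollary 8** *Suppose that $P(m_j=0,\ \tau^*\ge j)=0$ for all $j<L$. Suppose also that $g(t,\cdot)$ is differentiable at $Z_t^*$, almost everywhere on $\{t\le T_{\tau^*}\}$. Then $\delta=\delta(\varepsilon)$ can be chosen so that $\Delta(\delta)=o(\varepsilon)$, uniformly over inputs with error at most $\varepsilon$.*

**Remark 9** The choices of $\delta$ above use knowledge of $\varepsilon$ and $\Gamma$. The validity of the bounds does not. One may select $\delta$ from a finite list by maximizing the lower estimate on an independent pilot sample. Part (i) then remains true. By the law of large numbers, a best candidate is eventually selected as the pilot sample grows.

## 6 Optimality of the Gap

Fix a reward vector $H$ with modulus $\Psi$. Let $\mathcal N(\varepsilon)$ be the set of reward vectors $H'$ with the same settlement dates and $\max_j\|H'_j-H_j\|\le\varepsilon$. These are exactly the problems for which the solution of $H$, used as an input, leaves residuals of norm at most $\varepsilon$.

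A *non-nested estimator* is a measurable, possibly randomized, function of $N_1$ independent copies of $(B,H')$ under $P$. It may depend in any way on $H$, $r$ and $\varepsilon$. No sign is imposed on its bias.

We call $H$ *non-degenerate* if $m_0\ne0$ and the function

$$\Gamma_+(\delta):=\Gamma(\delta)-(\delta-|m_0|)^+$$

is not identically zero. This holds, for instance, if $L\ge2$ and immediate exercise is strictly suboptimal. The second main result is the following.

**Theorem 10** *Assume (G1)–(G3). Let $H$ be non-degenerate and let $\eta\in(0,\frac12)$. There are $c',c''>0$, depending on $H$, $\eta$ and the model, such that for all $\varepsilon\in(0,1]$ and $N_1\ge1$,*

$$c'\varepsilon^\eta\Psi(\varepsilon)\le\inf_{\hat V}\ \sup_{H'\in\mathcal N(\varepsilon)}E|\hat V-V_0^*(H')|\le c''\big(\varepsilon^{-\eta}\Psi(\varepsilon)+\varepsilon N_1^{-1/2+\eta}\big).$$

*The infimum runs over all non-nested estimators. The right-hand bound is achieved by both genuine estimators of Section 5.2, with the solution of $H$ as input and $\delta=\frac12\varepsilon^\eta\delta_\varepsilon$.*

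Thus, for large $N_1$, insisting on a known sign of the bias costs nothing in the exponent of $\varepsilon$. The lower bound arises because independent paths show the size of a residual but not the time at which it becomes known. Both the stopper and the worst-case model react to that time.

**Remark 11** The set $\mathcal N(\varepsilon)$ contains irregular path-dependent rewards, and the hard instances depend on $N_1$. The theorem does not restrict nested simulation, or methods that exploit known smoothness of the residual.

## 7 Examples

We say that the *margin condition* holds with exponent $\alpha>0$ if, for some $A_0<\infty$,

$$P(|m_j|\le u)\le A_0u^\alpha\qquad\text{for all }u>0\text{ and }j<L.\tag{7.1}$$

The sum in (3.10) then has expectation at most $LA_0\delta^{1+\alpha}$. Taking $\delta=\varepsilon^{2/(2+\alpha)}$ in (3.11) shows that

$$\Gamma(\delta)=O(\delta^{1+\alpha})\quad\Longrightarrow\quad\Psi(\varepsilon)=O\big(\varepsilon^{(2+2\alpha)/(2+\alpha)}\big).\tag{7.2}$$

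**Examples 12**

(1) *Strongly convex penalties.* Let $r(t,\cdot)-\frac\mu2|\cdot|^2$ be convex for all $t$, where $\mu>0$. An example is the Kullback–Leibler integrand restricted to a compact convex set. Then $\rho(t,z,q)\ge\frac\mu2|q-q^*(t,z)|^2$, so $b(t,z;\delta)=0$ for $\delta\le2\mu$. Hence (7.1) gives the rate in (7.2). If the $|m_j|$, $j<L$, are bounded away from zero, then $\Psi(\varepsilon)$ is of order $\varepsilon^2$.

(2) *Ball scenarios.* Let $r=0$ on $\mathcal C=\{|q|\le K\}$. Then $g(t,z)=-K|z|$, and (3.6) gives

$$b(t,z;\delta)=(K^2\delta-2K|z|)^+\ \text{ for }z\ne0,\qquad b(t,0;\delta)=K^2\delta/4.$$

The rate in (7.2) holds if, in addition to (7.1), $E\int_0^{T_{\tau^*}}1_{\{|Z_t^*|\le u\}}dt=O(u^\alpha)$. This is a real restriction. If $Z^*$ vanishes on a set of positive measure before settlement, then $\Psi(\varepsilon)$ is of order $\varepsilon$. Provided $m_0\neq0$, Theorem 10 then excludes every exponent larger than one.

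(3) *Partially known mean.* If $r=0$ on a polytope and $r=\infty$ elsewhere, the function maximized over $q$ in (3.6) is convex on that polytope. Thus $b$ is a maximum over finitely many vertices.

In Example (1), higher moments improve the rate further.

**Proposition 13** *Let $r$ be strongly convex as in Example 12(1), let (7.1) hold, and let $\eta\in(0,1)$ and $p\ge4(1+\alpha)/\eta$. Suppose that $\|R_j\|_p\le\varepsilon$ and $\|\hat m_j-m_j\|_p\le\varepsilon$ for all $j$, with $\varepsilon\in(0,1]$. Then, for $\delta=2\mu\varepsilon^\eta$,*

$$E[\theta^{\rm upp}-\theta_\delta^{\rm low}]\le c_{\mu,A_0,\alpha,\eta,p}\ \varepsilon^{\min(2,\,1+\alpha)-\eta}.$$

For $\alpha\ge1$, an input with such errors of order $|\pi|^{1/2}$ thus gives a gap of almost order $|\pi|$. A correction proportional to the norm of the residual guarantees only order $|\pi|^{1/2}$.

## 8 Conclusion

Under (G1)–(G3), the robust stopping value has genuine upper and lower bounds that need no nested simulation. Their gap is controlled by the modulus $\Psi$. Near every non-degenerate problem, the same modulus gives the best worst-case accuracy of non-nested estimators, up to an arbitrarily small power of the input error. Penalties with unbounded domain, including the unrestricted Kullback–Leibler divergence, are not covered. The constant $\kappa$ grows exponentially in $K^2T$, and we have not tested the method numerically.

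## A Appendix: Proofs

Models are bounded, and the jump factors $1+q^{d+i}/\sqrt{\lambda_P^i}$ lie in a compact subset of $(0,\infty)$. Hence, for each real $p$, the process $(D^q)^p$ is a positive local martingale times the exponential of a uniformly bounded process. This fact and the Itô isometry give, for all models $q$,

$$\sup_tE(D_t^q)^p\le c_p\quad(p\in\mathbb R),\qquad\|D_t^q-D_s^q\|\le c\sqrt{t-s}.\tag{A.1}$$

**Proof of Lemma 1:** The Itô isometry gives $E_q\int_0^Tz\,dB=E\int_0^TD^q_t\,q_t\cdot z_t\,dt$. Therefore

$$E_q\Big[M(z)+\int_0^Tr(t,q_t)\,dt\Big]=E\int_0^TD_t^q\,\rho(t,z_t,q_t)\,dt.\tag{A.2}$$

The right-hand side is non-negative and vanishes for $q=q[z]$. This proves (a).

Since $V_i-C_i=m_i^+$, summation gives $V_j=V_0+M_{0,t_j}(Z)-\sum_{i<j}m_i^+$. As $S_j=V_j-m_j^-$, we obtain (3.3) with $V_0$ in place of $V_0^*$. Thus $H_\tau=V_0+M(Z^{(\tau)})-G_\tau$ for every stopping time. By (a), $U_0(H_\tau)\le V_0$, with equality for $\tau^*$. ■

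**Proof of Proposition 2:** Put $\theta^{\rm mid}:=\hat v_0+D_TR_{\hat\tau}$. Since $\hat G_{\hat\tau}=0$,

$$\theta_\delta^{\rm low}\le\theta^{\rm mid}\le\theta^{\rm upp}.\tag{A.3}$$

*Upper bound.* Let $\tau$ be a stopping time. By (3.5), $H_\tau=\hat v_0+M(\hat z^{(\tau)})+R_\tau-\hat G_\tau$. The terminal density of $q[\hat z^{(\tau)}]$ equals $D^j$ on $\{\tau=j\}$. Lemma 1(a) gives

$$U_0(H_\tau)\le\hat v_0+E[D^\tau(R_\tau-\hat G_\tau)]\le E\theta^{\rm upp}.$$

*Lower bound.* By (3.1), write $H_{\hat\tau}=y+M(\bar z+w)$ with $y\in\mathbb R$ and $w\in\mathcal H^2$. Then $y=U_0(H_{\hat\tau})$. The event $\{T_{\hat\tau}\le t_i\}$ belongs to $\mathcal F_{t_i}$, and on it $H_{\hat\tau}$ is $\mathcal F_{t_i}$-measurable. By uniqueness in (3.1) and $g(t,0)=0$, the process $\bar z+w$ vanishes after $T_{\hat\tau}$. So does $\bar z$, and hence so does $w$.

Note that $\rho(t,z+w,q^*(t,z))=e(t,z;w)$. Apply (A.2), with $q=q[\bar z]$, to both sides of $\hat v_0+M(\bar z)+R_{\hat\tau}=y+M(\bar z+w)$. This gives

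$$E\theta^{\rm mid}=y+E\int_0^{T_{\hat\tau}}D_t\,e(t,\bar z_t;w_t)\,dt.$$

Using (3.6) with $\delta D_t$ in place of $\delta$, we get

$$E\theta^{\rm mid}\le y+E\int_0^{T_{\hat\tau}}D_t\,b(t,\bar z_t;\delta D_t)\,dt+\frac{\|w\|^2}\delta.\tag{A.4}$$

It remains to bound $\|w\|$. The process $x_t:=y-\hat v_0+M_{0,t}(\bar z+w)-M_{0,t}(\bar z)$ satisfies $x_T=R_{\hat\tau}$ and $dx_t=w_t\,dB_t-f_t\,dt$, with $|f_t|\le K|w_t|$. Its supremum is square-integrable. For $\beta:=K^2+K/\sqrt T$, Itô's formula yields

$$e^{\beta T}ER_{\hat\tau}^2=x_0^2+E\int_0^Te^{\beta t}\big(\beta x_t^2-2x_tf_t+|w_t|^2\big)dt\ge\Big(1-\frac{K^2}\beta\Big)\|w\|^2.$$

Since $1-K^2/\beta=(1+K\sqrt T)^{-1}$, we have $\|w\|^2\le\kappa ER_{\hat\tau}^2$. With (A.4), this gives $E\theta_\delta^{\rm low}\le y$.

For the exact input, all residuals vanish. Then $\theta^{\rm upp}=V_0^*$, and (3.7) gives $0\le V_0^*-\theta_\delta^{\rm low}\le K^2\delta\int_0^TD_t^2dt$. ■

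**Proof of Proposition 3:** Put $\bar D:=\max_jD^j$, $\underline D:=\min_jD^j$ and $\underline m:=\min\{|\hat m_j|:j\le\hat\tau,\ j<L\}$. For $j<\hat\tau$ we have $\hat G_j=|\hat m_j|$, and for $j>\hat\tau$ we have $\hat G_j\ge|\hat m_{\hat\tau}|$. Hence

$$\theta^{\rm upp}-\theta^{\rm mid}\le(2\bar D\bar R-\underline D\,\underline m)^+\le\frac{\bar R^2}\delta+(\delta\bar D^2-\underline D\,\underline m)^+.\tag{A.5}$$

Let $\ell:=\Lambda^{1/3}$. On $\{\ell^{-1}\le\underline D\le\bar D\le\ell\}$, the last term is at most

$$(\Lambda\delta-\underline m)^+\le\sum_{j\le\hat\tau,\ j<L}(\Lambda\delta-|\hat m_j|)^+.$$

On the complement it is at most $\delta\bar D^2$. By (A.1) and the Cauchy–Schwarz and Markov inequalities, this contributes at most $c_p\delta\Lambda^{-p}$ in expectation.

Next consider the integrand in (3.9). By (3.7), it is at most $b(t,\bar z_t;\Lambda\delta)$ if $D_t\le\ell$. Otherwise it is at most $K^2\delta D_t^2$, which again contributes at most $c_p\delta\Lambda^{-p}$. Adding $\kappa\|\bar R\|^2/\delta$ completes the proof. ■

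**Proof of Lemma 4:** Inserting (3.3) into (3.5) gives

$$R_j=V_0^*-\hat v_0+M(Z^{(j)})-M(\hat z^{(j)})+\hat G_j-G_j.$$

Since $\|M(z)-M(z')\|\le(1+K\sqrt T)\|z-z'\|$, we obtain $\|\bar R\|\le c\varepsilon$.

Let $z,z',w\in\mathbb R^{d+k}$ and $x:=z'-z$. Suppressing $t$ and using $e\ge0$,

$$\begin{aligned}e(z';w)&\le e(z';w)+e(z';-w)=e(z;x+w)+e(z;x-w)-2e(z;x)\\&\le2b(z;2\delta)+(|x|^2+|w|^2)/\delta.\end{aligned}$$

Thus $b(z';\delta)\le2b(z;2\delta)+|z'-z|^2/\delta$. Moreover,

$$(\delta-|\hat m_j|)^+\le(2\delta-|m_j|)^++|\hat m_j-m_j|^2/\delta.$$

These two inequalities bound the contribution of $\{\hat\tau=\tau^*\}$ to $\hat\Gamma(\delta)$ as required.

On $\{\hat\tau\ne\tau^*\}$, the variable defining $\hat\Gamma(\delta)$ is at most $(K^2T+L)\delta$. At $j=\hat\tau\wedge\tau^*<L$, exactly one of $m_j$ and $\hat m_j$ is non-negative, so $|m_j|\le|\hat m_j-m_j|$. Distinguishing $|m_j|\le\delta$ from $|m_j|>\delta$ gives

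$$\delta1_{\{\hat\tau\ne\tau^*\}}\le\sum_{j\le\tau^*,\ j<L}\Big((2\delta-|m_j|)^++\frac{|\hat m_j-m_j|^2}\delta\Big).$$

Taking expectations finishes the proof. ■

**Proof of Proposition 5:** We use Györfi, Kohler, Krzyżak and Walk [15, Theorem 11.3]. It concerns a regression function $f$ with $|f|\le\sigma$ and conditional variance at most $\sigma^2$. The least squares estimate in a linear space $\mathcal V$ of dimension at most $J$, clipped at $\sigma$, has expected squared $L^2$-error at most

$$c\,\sigma^2J(1+\log N_0)/N_0+8\operatorname{dist}^2(f,\mathcal V),$$

with a universal constant $c$.

Let $\Xi$ be real with $E[\Xi^2|\mathcal F_u]\le\sigma^2$, where $\sigma\ge a$, and put $f:=E[\Xi|\mathcal F_u]$. Apply the theorem with the covariate formed by $f$ and the basis of $\mathcal V_u$. Clipping is a contraction and $[[\,\cdot\,]_\sigma]_a=[\,\cdot\,]_a$. So, for every $y\in L^2(\mathcal F_u)$,

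$$E\big|[\mathrm{LS}_u\Xi]_a-y\big|^2\le c\Big(\frac{\sigma^2J\log N_0}{N_0}+\|f-y\|^2+\operatorname{dist}^2(y,\mathcal V_u)+\|y-[y]_a\|^2\Big).\tag{A.6}$$

We apply this conditionally on the earlier samples. Below, expectations also average over the samples.

Consider one run of the routine, with exact counterpart $\xi=y+M_{s,t}(Z)$. Since $|g(v,\hat z_v)|\le Ka\sqrt{d+k}$, we may take $\sigma^2=ca^2/(u'-u)$ in (5.1) and $\sigma^2=ca^2$ in (5.2). In (5.1), we compare with

$$\tilde Z_u:=\frac1{u'-u}E\Big[\int_u^{u'}Z_v\,dv\,\Big|\,\mathcal F_u\Big].$$

The step process $\tilde Z$ is the orthogonal projection of $Z$ on the predictable step processes. By Pythagoras' theorem and Jensen's inequality, $\mathfrak a^2$ bounds each of $\|Z-\tilde Z\|^2$, $\sum_u(u'-u)\operatorname{dist}^2(\tilde Z_u,\mathcal V_u^{d+k})$ and $\|\tilde Z-[\tilde Z]_a\|^2$.

Fix a grid point $s'\in[s,t]$ and put $\Phi:=\hat\xi-\xi+\int_{s'}^t(g(v,\hat z_v)-g(v,Z_v))\,dv$. Hold all samples fixed. For $u\ge s'$, the regression function $f_u$ in (5.1) satisfies

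$$f_u-\tilde Z_u=\frac{E[\Phi\,(B_{u'}-B_u)\,|\,\mathcal F_u]}{u'-u},$$

because $\int_{s'}^{u'}g(v,\hat z_v)\,dv$ is $\mathcal F_u$-measurable. Bessel's inequality gives $\sum_{u\ge s'}(u'-u)\|f_u-\tilde Z_u\|^2\le\|\Phi\|^2$.

Put $x(s'):=E\int_{s'}^t|\hat z_v-Z_v|^2dv<\infty$ and $\varrho:=E|\hat\xi-\xi|^2+\mathfrak a^2+a^2nJ\log N_0/N_0$. Sum (A.6) with weights $u'-u$. For a constant $c_1$ independent of the grid, and grid points $s'\le s''\le t$, we get

$$x(s')\le c_1\varrho+c_1E\Big(\int_{s'}^t|\hat z_v-Z_v|\,dv\Big)^2\le c_1\varrho+2c_1(s''-s')\,x(s')+2c_1T\,x(s'').$$

If $s''-s'\le1/(4c_1)$, it follows that $x(s')\le2c_1\varrho+4c_1Tx(s'')$. Let $\pi_0:=\min(1,1/(8c_1))$. For $|\pi|\le\pi_0$, at most $8c_1T+1$ such blocks cover $[s,t]$. Since $x(t)=0$, we obtain $x(s)\le c\varrho$.

Finally, $y=E[\xi+\int_s^tg(v,Z_v)dv\,|\,\mathcal F_s]$, so (A.6) also gives $E|\hat y-y|^2\le c\varrho$. Apply these bounds in Step (1.a.), and then by backward induction over the $L$ periods of Step (1.b.), using $|\hat v_j-V_j|\le|\hat s_j-S_j|+|\hat c_j-C_j|$. ■

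**Proof of Theorem 7:** Part (i) is Proposition 2. Inequality (5.4) follows from Proposition 3 and Lemma 4, after averaging over the input. Taking $\delta=\varepsilon$ and $\Lambda=p=1$ gives $\Delta(\varepsilon)\le c\varepsilon$. Taking $\delta=\frac12\varepsilon^\eta\delta_\varepsilon$, $\Lambda=\varepsilon^{-\eta}$ and $p=2/\eta$ gives

$$\Delta(\delta)\le c\Big(2\varepsilon^{-\eta}\frac{\varepsilon^2}{\delta_\varepsilon}+\Gamma(\delta_\varepsilon)\Big)+c_\eta\varepsilon^2\le c_\eta\varepsilon^{-\eta}\Psi(\varepsilon).$$

For (iii), fix the input, and let $V^{\rm mid}$ be the sample average of $\theta^{\rm mid}$. By (A.3) and (i), both $E|V-V^{\rm mid}|$ and $|E\theta^{\rm mid}-V_0^*|$ are at most $E[\theta^{\rm upp}-\theta_\delta^{\rm low}]$. The inequality of von Bahr and Esseen [3] states that $E|\sum Y_i|^s\le2\sum E|Y_i|^s$ for independent centered variables and $1\le s\le2$. Take $1/s=\frac12+\eta$. Hölder's inequality and (A.1) give $\|D_TR_{\hat\tau}\|_s\le c_\eta\|\bar R\|$. Hence

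$$E|V-V_0^*|\le2E[\theta^{\rm upp}-\theta^{\rm low}_\delta]+c_\eta\|\bar R\|N_1^{-1/2+\eta}.\tag{A.7}$$

Now use Lemma 4 and average over the input. Part (iv) follows from Proposition 5, (ii) and (iii). ■

**Proof of Corollary 8:** Only $|w|\le2K\delta$ matters in (3.6). So $b(t,z;\delta)=o(\delta)$ wherever $g(t,\cdot)$ is differentiable at $z$. Dominated convergence gives $\Gamma(\delta)=o(\delta)$. Take $\delta=x\varepsilon$ and $p=1$ in (5.4). For fixed $x$ and $\Lambda$, the right-hand side divided by $\varepsilon$ has upper limit at most $c(1/x+x/\Lambda)$ as $\varepsilon\downarrow0$. Choose $\Lambda=x^2$ and let $x\to\infty$. ■

**Proof of Theorem 10:** Use the solution of $H$ as the input for $H'$. Then $R_j=H_j'-H_j$ and $\hat\Gamma=\Gamma$. The upper estimate follows from Proposition 3 and (A.7), with $\delta$, $\Lambda$ and $p$ as in the proof of Theorem 7.

We turn to the lower estimate. Constants may now depend on $H$, $\eta$ and the model, but not on $\varepsilon$ or $N_1$.

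*Step 1: the scale.* The function $\delta\mapsto\delta\Gamma_+(\delta)$ is continuous, tends to $0$ at $0$, is unbounded, and is strictly increasing where positive. Choose $\delta$ with $\delta\Gamma_+(\delta)=\varepsilon^2$, and put

$$\gamma:=\Gamma_+(\delta)=\varepsilon^2/\delta.$$

Then $\delta\le\bar\delta$, where $\bar\delta$ is the solution for $\varepsilon=1$. Evaluating (3.11) at $\delta\min(1,1/\bar\delta,|m_0|/\bar\delta)$ shows that $\Psi(\varepsilon)\le c\gamma$.

*Step 2: two estimates.* First, let $A$ be a random variable with $0\le A\le c\delta$ and $EA\ge\gamma/c$. By (A.1), for every model $q$ and $x>0$,

$$E_qA\ge x\big(EA-c\delta P(D_T^q<x)\big)\ge x\big(\gamma/c-c_p\bar\delta x^p\big).$$

Take $p=2/\eta$ and let $x$ be a small multiple of $\varepsilon^\eta$. Since $\gamma\ge\varepsilon^2/\bar\delta$, there is $c_0>0$ with

$$\inf_qE_qA\ge c_0\,\varepsilon^\eta\gamma.\tag{A.8}$$

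Second, a *sign on the window* $(u-\varsigma,u]$ is a symmetric $\{\pm1\}$-valued function $\sigma$ of $W_u^1-W^1_{u-\varsigma}$. It is independent of $\mathcal F_{u-\varsigma}$. For $\xi\in L^2(\mathcal F_u)$, put $\xi':=E[\xi|\mathcal F_{u-\varsigma}]$. Then $E[D^q_{u-\varsigma}\sigma\xi']=0$, so (A.1) gives

$$\sup_q|E_q[\sigma\xi]|\le c\big(\sqrt\varsigma\,\|\xi\|+\|\xi-\xi'\|\big).\tag{A.9}$$

By martingale representation, the right-hand side tends to zero as $\varsigma\downarrow0$. It does not depend on $\sigma$.

*Step 3: the perturbations.* We construct reward vectors $H^\pm\in\mathcal N(c\varepsilon)$. For a sign $\sigma$, let $H^\sigma$ equal $H^\pm$ on $\{\sigma=\pm1\}$. We also specify a *low* and a *high* window of length $\varsigma$. For signs on either window, $H^\sigma$ will have the prescribed settlement dates, so that $H^\sigma\in\mathcal N(2c\varepsilon)$. As $\varsigma\downarrow0$, uniformly in the sign, we will have

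$$\begin{aligned}V_0^*(H^\sigma)&\le V_0^*+o(1)&&\text{on the low window},\\V_0^*(H^\sigma)&\ge V_0^*+c_0\varepsilon^\eta\gamma-o(1)&&\text{on the high window}.\end{aligned}\tag{A.10}$$

Here $V_0^*=V_0^*(H)$. The number $\Gamma_+(\delta)$ is a sum of $L$ integral terms, one for each period, and $L-1$ exercise terms. One of them is at least $\gamma/(2L)$.

*Case 1: this term is the integral over $(t_i,t_{i+1}]$.* On $(t_i,t_{i+1}]\times\{T_{\tau^*}>t_i\}$, select a predictable maximizer $w_t$ in the definition of $b(t,Z^*_t;\delta)$. Put $w=0$ elsewhere. On the first set,

$$e(t,Z_t^*;w_t)=b(t,Z_t^*;\delta)+|w_t|^2/\delta,\qquad|w_t|\le2K\delta.$$

If $\|w\|>\varepsilon$, set $w$ to zero after a deterministic time chosen so that $\|w\|=\varepsilon$. In that case $E\int e\,dt\ge\varepsilon^2/\delta=\gamma$. Otherwise $E\int e\,dt\ge\gamma/(2L)$. Next, set $w$ to zero on $(t_i,t_i+\varsigma_0]$, with $\varsigma_0>0$ so small that

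$$\|w\|\le\varepsilon,\qquad E\int_0^Te(t,Z_t^*;w_t)\,dt\ge\frac\gamma{4L}.$$

Define

$$H_j^\pm:=H_j+M\big(Z^{(j)}\pm w1_{\{T_j>t_i\}}\big)-M(Z^{(j)}).$$

The added term has norm at most $c\varepsilon$. It is $\mathcal F_{t_{i+1}}$-measurable, and vanishes if $T_j\le t_i$.

The low window is $(t_i,t_i+\varsigma]$, with $\varsigma\le\varsigma_0$. For a sign on it and any stopping time $\tau$, the process $\sigma w1_{\{T_\tau>t_i\}}$ is predictable. By (3.3),

$$H_\tau^\sigma=V_0^*+M\big(Z^{(\tau)}+\sigma w1_{\{T_\tau>t_i\}}\big)-G_\tau.$$

Lemma 1(a) gives $V_0^*(H^\sigma)\le V_0^*$.

The high window is $(t_{i+1}-\varsigma,t_{i+1}]$. We have $H^\sigma_{\tau^*}=V_0^*+M(Z^*)+A+\sigma\xi$, where

$$A:=\frac12\int_0^T\big(e(t,Z_t^*;w_t)+e(t,Z_t^*;-w_t)\big)dt,\qquad\xi:=\frac{M(Z^*+w)-M(Z^*-w)}2.$$

Here $0\le A\le4K^2T\delta$, $EA\ge\gamma/(8L)$ and $\xi\in L^2(\mathcal F_{t_{i+1}})$. Lemma 1(a), (A.8) and (A.9) give (A.10).

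*Case 2: this term belongs to a date $j\in\{1,\dots,L-1\}$.* Then $P(\tau^*\ge j,\ |m_j|<\delta)\ge\gamma/(2L\delta)$. Since $\mathcal F_{t_j}$ is atomless, this event has a subset $F\in\mathcal F_{t_j}$ with $P(F)=\gamma/(2L\delta)$. Put

$$H_l^\pm:=H_l\pm2\delta1_F1_{\{l>j\}}.$$

The added term has squared norm at most $2\varepsilon^2/L$.

The low window is $(t_{j+1}-\varsigma,t_{j+1}]$, with $\varsigma<t_{j+1}-t_j$. For any stopping time, $H_\tau^\sigma=H_\tau+\sigma\xi$ with $\xi=2\delta1_{F\cap\{\tau>j\}}$. This $\xi$ is $\mathcal F_{t_j}$-measurable. Hence (3.3), Lemma 1(a) and (A.9) give $U_0(H_\tau^\sigma)\le V_0^*+c\delta\sqrt\varsigma$, uniformly in $\tau$.

The high window is $(t_j-\varsigma,t_j]$. Define a stopping time by

$$\tau:=\begin{cases}\tau^*&\text{off }F,\\ j&\text{on }F\cap\{\sigma=-1\},\\ \min\{l>j:m_l\ge0\}&\text{on }F\cap\{\sigma=1\}.\end{cases}$$

On these three events, $G_\tau$ equals $0$, $m_j^-$ and $m_j^+$, respectively. Therefore $H_\tau^\sigma=V_0^*+M(Z^{(\tau)})+A+\sigma\xi$, where

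$$A:=(\delta-|m_j|/2)1_F,\qquad\xi:=(\delta-m_j/2)1_F.$$

Here $0\le A\le\delta$ and $EA\ge\gamma/(4L)$. Again (A.10) follows from Lemma 1(a), (A.8) and (A.9).

*Step 4: the two windows cannot be told apart.* Fix $\varsigma$ so small that all low values in (A.10) lie at least $\frac12c_0\varepsilon^\eta\gamma$ below all high values. Partition $\mathbb R$ into $2\nu$ cells of equal probability under the centered normal law with variance $\varsigma$. Choose $\nu$ of the cells uniformly at random. For each window, let $\sigma=1$ if the increment of $W^1$ over that window lies in a chosen cell, and $\sigma=-1$ otherwise. This defines a low and a high prior on $\mathcal N(2c\varepsilon)$.

Let $\nu\to\infty$, with $N_1$ fixed. With probability tending to one, the $N_1$ observed increments lie in distinct cells. Given such paths, their signs are a sample without replacement from $\nu$ plus signs and $\nu$ minus signs. So, under both priors, the joint law of paths and signs converges in total variation to the same limit, namely independent paths with independent fair signs. Under both priors, the data are the same function of the paths and signs.

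Choose $\nu$ so that the two data laws are within $\frac13$ in total variation. Let $\bar v$ be the midpoint of the interval separating the low from the high values. For every estimator,

$$P_{\rm low}(\hat V\ge\bar v)+P_{\rm high}(\hat V<\bar v)\ge\tfrac23.$$

Hence some $H^\sigma\in\mathcal N(2c\varepsilon)$ satisfies

$$E|\hat V-V_0^*(H^\sigma)|\ge\tfrac1{12}c_0\varepsilon^\eta\gamma.$$

Recall that $\Psi(\varepsilon)\le c\gamma$. Finally, replace $\varepsilon$ by $\varepsilon/x$ for a large constant $x$, and use $\Psi(\varepsilon/x)\ge\Psi(\varepsilon)/x^2$. ■

**Proof of Proposition 13:** Constants may depend on $\mu,A_0,\alpha,\eta$ and $p$. The quadratic term in (3.9) has expectation at most $c\varepsilon^{2-\eta}$. The integrand vanishes unless $D_t>\varepsilon^{-\eta}$. By (3.7) and (A.1), the integral therefore has expectation at most $c\varepsilon^2$.

Put $Y:=2\bar D\bar R(1+1/\underline D)+\max_j|\hat m_j-m_j|$. Hölder's inequality and (A.1) give $\|Y\|_{p/2}\le c\varepsilon$. By the first inequality in (A.5),

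$$\theta^{\rm upp}-\theta^{\rm mid}\le Y1_{\{\min_{j<L}|m_j|\le Y\}}.$$

For $u>0$, splitting according to $Y\le u$ or $Y>u$ gives

$$E[\theta^{\rm upp}-\theta^{\rm mid}]\le LA_0u^{1+\alpha}+c\,u\,(\varepsilon/u)^{p/2}.$$

With $u=\varepsilon^{1-\eta/(1+\alpha)}$, this is at most $c(\varepsilon^{1+\alpha-\eta}+\varepsilon^2)$. ■
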